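# Optimal Distribution of Grid Nodes in Nash Equilibrium Elliptic Control Problems: An Order Barrier at 9/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-player Poisson tracking game on the square whose control regions are separated by a smooth closed curve of positive curvature. It is discretized by finite differences, and each node is divided between the players in shares $w$ and $1-w$, with $0\le w\le1$. We assume smooth compatible data, regular active sets, and equilibrium controls that jump across the curve. For high-order Laplacians such as the compact nine-point scheme, the smallest discrete $L^2$ error of the state over all shares has exact order $h^{9/4}|\log h|^{1/4}$. This order is attained by shares that depend only on the geometry and split at most one node.

If no node may be split, the exact order becomes $h^{9/4}|\log h|^{1/4}+h^2\operatorname{dist}(|D|/h^2,\mathbb Z)$, where $|D|$ is the enclosed area. Here we also assume that the jump vanishes nowhere on the curve and that the free boundaries avoid the curve. The same unsplit distribution makes the five-point scheme second-order accurate.

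**Key Words:** Nash equilibrium, elliptic optimal control, finite differences, order barrier, lattice points, dependent rounding.

**Mathematics Subject Classification (2020):** 49M25, 65N06, 65N15, 91A10, 11P21.

## 1 Introduction

In many multiobjective control problems, several agents act on the same physical state, each within a territory of its own. Where two territories meet, the total control usually jumps, since the agents pursue different targets. A finite difference method has to distribute the nodes near this interface among the agents. We ask how accurate the computed equilibrium can be when this is done in the best possible way.

Nash equilibria for linear partial differential equations were studied by Ramos, Glowinski, and Periaux [16]. Borzì and Kanzow [2] treat elliptic games with disjoint control regions and box constraints, and solve their five-point discretization by a semismooth Newton method. State constraints and different observation regions were added in [6] and [10], respectively.

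For unconstrained controls, Theorem 4.2 of [2] gives second-order accuracy when the state and the adjoints belong to $C^4$. With a continuous source, this hypothesis excludes a jump of the control. In the test problem of [2], the source is constructed so that it cancels the jump. For a single objective, second-order results can be found in [3, 8, 15] and higher-order difference schemes in [1].

The simplest rule gives each node to the player whose territory contains it. Its quadrature error is a lattice point remainder, typically of size $h^{3/2}$ for a convex curve [4, 11]. Known remedies include smoothing singular sources [19], modifying the equations at the interface [13], and using boundary-layer cubature weights without sign restrictions [17]. Binary approximation in weak norms is studied in mixed-integer control [14] and in halftoning [12]. To our knowledge, the best accuracy obtainable by distributing the nodes has not been determined.

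We determine it up to constants, for every sufficiently small mesh size, under the assumptions of Sections 2 and 3. For a positively curved interface, second order can be reached with exactly the type of matrices used in [2], despite the jump. A high-order Laplacian and one split node improve the error to $h^{9/4}|\log h|^{1/4}$. No choice of shares improves it further, even if the shares depend on the exact solution and the Laplacian is spectrally accurate.

The exponent comes from points where the interface is tangent to a lattice line. Smoothing the staircase on an arc of length $L$ around such a point moves mass across the interface and costs $h^2L|\log h|^{1/2}$. The staircase outside the arc costs $h^{5/2}/L$. We prove that the better of these trade-offs cannot be beaten, and that it can be realized in all lattice directions at once.

Section 2 describes the game, and Section 3 contains the schemes and the main theorems. Section 4 reduces the error to a quadrature problem. The lower bounds are proved in Section 5. Optimal shares are constructed in Section 6 and rounded in Section 7. Section 8 discusses the scope of the results.

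## 2 Control Problems with a Curved Interface

We first fix the game and its regularity. Let $\Omega=(0,1)^2$, and let $D\Subset\Omega$ be open and convex, with a $C^\infty$ boundary $\Gamma$ of positive curvature. Write $\chi$ for the indicator of $D$ and $d$ for the signed distance to $\Gamma$, positive outside $D$.

Put $\omega_1=D$ and $\omega_2=\Omega\setminus\overline D$. Player $j$ minimizes

$$
\tfrac12\|y-z_j\|_{L^2(\Omega)}^2+\tfrac{\nu_j}{2}\|u_j\|_{L^2(\omega_j)}^2
\quad\text{subject to}\quad l_j\le u_j\le r_j. \tag{1}
$$

Here $-\Delta y=f+u_1+u_2$ with zero boundary values, and the controls are extended by zero. The constants satisfy $\nu_j>0$ and $-\infty\le l_j<0<r_j\le\infty$.

Let $S=(-\Delta)^{-1}$. Games of this type reduce to one convex problem, cf. [10]. Indeed, the players' optimality conditions are those of the strongly convex functional

$$
\tfrac12\|y\|^2+\sum_j\Big(\tfrac{\nu_j}2\|u_j\|^2-(Sz_j,u_j)\Big).
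$$

With $P_j$ the projection onto $[l_j,r_j]$, the unique equilibrium is therefore $u_j=v_j|_{\omega_j}$, where

$$
y=S(f+v_2+\chi g),\qquad p_j=S(z_j-y),\qquad v_j=P_j(p_j/\nu_j),\qquad g:=v_1-v_2. \tag{2}
$$

Thus $g|_\Gamma$ is the jump of the total control.

Sobolev norms of functions on $\Omega$ refer to their odd, 2-periodic extensions in each variable.

**Assumption 2.1**

(a) *The extensions of $f,z_1,z_2$ are $C^\infty$.*

(b) *On each free boundary $\Sigma_j=\{x\in\Omega: p_j(x)/\nu_j\in\{l_j,r_j\}\}$ we have $\nabla p_j\neq0$. The curvature of $\Sigma_j$ has only simple zeros, and every intersection of $\Sigma_j$ with $\Gamma$ is transversal.*

This assumption holds throughout. Part (b) is void for unconstrained controls. Part (a) gives $y\in H^2$ and $p_j\in H^4$. Hence $v_j$ is Lipschitz and the source in (2) belongs to $L^\infty\cap H^{1/3}$. Periodic elliptic regularity now yields $y\in H^{7/3}$ and $p_j\in H^4\cap C^3$. In particular, the curves in (b) are $C^3$.

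## 3 Discretization and Main Results

This section introduces the schemes and states their optimal accuracy. Let $h=1/(N+1)$ and $\Omega_h=h\mathbb Z^2\cap\Omega$. We use the product $(u,v)_h=h^2\sum_{\Omega_h}uv$ and its norm $|\cdot|_0$. Continuous functions are sampled at the nodes.

For $m\in\{1,\dots,N\}^2$, put

$$
\varphi_m=2\sin(\pi m_1x_1)\sin(\pi m_2x_2),\qquad \lambda_m=\pi^2|m|^2.
$$

A family $A_h$ is a *discrete Laplacian of order $\mu$* if

$$
A_h\varphi_m=\lambda_m^h\varphi_m,\qquad \lambda_m^h\ge c\lambda_m,\qquad |\lambda_m^h-\lambda_m|\le Ch^\mu\lambda_m^{1+\mu/2}. \tag{3}
$$

Order $\mu$ implies every smaller order. If $T_i$ is the negative second difference in $x_i$, then the five-point operator $T_1+T_2$ has order 2. The compact nine-point operator

$$
\big(I-\tfrac{h^2}{12}(T_1+T_2)\big)^{-1}\big(T_1+T_2-\tfrac{h^2}{6}T_1T_2\big)
$$

has order 4, and the sine-spectral operator has every order.

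Given *shares* $w:\Omega_h\to[0,1]$, put $w_1=w$ and $w_2=1-w$. Player $j$ controls the nodes with $w_j>0$, contributes $w_ju_j$ to the source, and pays $\frac{\nu_j}{2}(w_ju_j,u_j)_h$. Nonnegative shares keep these costs convex. Since the shares sum to one, the interface disappears from the scheme when the players have identical data.

As in Section 2, there is a unique discrete equilibrium, characterized by

$$
A_hy^h=f+\sum_jw_jP_j(p_j^h/\nu_j),\qquad A_hp_j^h=z_j-y^h. \tag{4}
$$

We write

$$
\operatorname{err}_h(w)=|y^h-y|_0,\qquad \ell=|\log h|,\qquad \varepsilon_h=h^{9/4}\ell^{1/4},\qquad \theta_h=\operatorname{dist}(|D|/h^2,\mathbb Z).
$$

All statements concern sufficiently small $h$. Positive constants $c,C$ may depend on the game and on the constants in (3), but not on $h$ or $w$.

**Theorem 3.1** *Let Assumption 2.1 hold and let $A_h$ have order at least $7/3$.*

(a) *If $g\not\equiv0$ on $\Gamma$, then $\operatorname{err}_h(w)\ge c\,\varepsilon_h$ for all $w:\Omega_h\to[0,1]$.*

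(b) *There are shares $w$, depending only on $D$ and $h$, with $\operatorname{err}_h(w)\le C\varepsilon_h$. They equal $\chi$ wherever $|d|>h^{7/8}$, and at most one of them lies outside $\{0,1\}$.*

**Theorem 3.2** *Let Assumption 2.1 hold.*

(a) *There is $w:\Omega_h\to\{0,1\}$, depending only on $D$ and $h$, such that $\operatorname{err}_h(w)\le Ch^2$ for the five-point operator and $\operatorname{err}_h(w)\le C(\varepsilon_h+h^2\theta_h)$ for operators of order at least $7/3$.*

(b) *Suppose that $A_h$ has order at least $7/3$, that $g$ has no zero on $\Gamma$, and that $\Sigma_1\cup\Sigma_2$ does not meet $\Gamma$. Then $\operatorname{err}_h(w)\ge c(\varepsilon_h+h^2\theta_h)$ for all $w:\Omega_h\to\{0,1\}$.*

Binary shares correspond to extension matrices with orthonormal columns. For finite bounds, the Newton convergence theory of [2, Sections 5–7] thus applies unchanged to the five-point scheme in Theorem 3.2(a).

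**Example 3.3** Let $D$ be the centered disc of area $1/4$. Take no bounds, $\nu_1=\nu_2=1$, $f=z_2=0$, and $z_1=2\pi^2\sin\pi x_1\sin\pi x_2$. Then $g=\sin\pi x_1\sin\pi x_2>0$. With the compact scheme, the best binary shares give an error of exact order $\varepsilon_h$ when $1/h$ is even, and of exact order $h^2$ when $1/h$ is odd.

## 4 Reduction to a Quadrature Problem

We now show that the equilibrium error is governed by the functional

$$
E_w(\psi)=h^2\sum_{x\in h\mathbb Z^2}w(x)\psi(x)-\int_D\psi. \tag{5}
$$

Shares are extended by zero, and $E_0$ denotes (5) for $w=\chi$. We use $\hat\psi(\xi)=\int\psi e^{-i\xi\cdot x}dx$.

We need two standard consequences of van der Corput's lemma [18, Chapter VIII]. Consider a compact $C^3$ curve carrying a density of bounded variation. The Fourier transform of this measure is $O(|\xi|^{-1/2})$ if the curvature never vanishes, and $O(|\xi|^{-1/3})$ if its zeros are simple. The constants are proportional to the supremum plus the variation of the density. By the divergence theorem, $\hat\chi(\xi)=O(|\xi|^{-3/2})$.

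The first lemma separates the free boundaries from the interface. Let $X=\Gamma\cap(\Sigma_1\cup\Sigma_2)$, a finite set, and put $\rho=\min\{1,\operatorname{dist}(\cdot,X)\}$.

**Lemma 4.1** *There is a decomposition $g=g_a+g_b$ into Lipschitz functions such that:*

(a) *$g_a$ is $C^3$ off $X$, and $|\partial^\alpha g_a|\le C\rho^{1-|\alpha|}$ for $1\le|\alpha|\le3$;*

(b) *$g_b=0$ wherever $|d|\le c\rho$;*

(c) *the sine coefficients of $f+v_2$ and of $\chi g_b$ are $O(|m|^{-7/3})$.*

**Proof.** We have $v_j=p_j/\nu_j-(p_j/\nu_j-r_j)_++(l_j-p_j/\nu_j)_+$. Assign $p_1/\nu_1-p_2/\nu_2$ to $g_a$. The remaining terms have the form $\pm q_+$, where $q\in C^3$ is negative on $\partial\Omega$.

For each $q$, define $X_q=\Gamma\cap\{q=0\}$ and the corresponding function $\rho_q\ge\rho$. Transversality gives a cutoff $\vartheta$, smooth off $X_q$, with $|\partial^\alpha\vartheta|\le C\rho_q^{-|\alpha|}$. It equals one on $\{|d|\le c\rho_q\}$ and vanishes near $\{q=0\}\setminus X_q$. Assign $\pm\vartheta q_+$ to $g_a$ and $\pm(1-\vartheta)q_+$ to $g_b$. Since $|q|\le C\rho_q$, statements (a) and (b) follow.

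For (c), it suffices to estimate the Fourier transforms of $q_+$ and $\chi(1-\vartheta)q_+$ at large $\xi$. Smoothly removing discs of radius $|\xi|^{-1}$ about $X_q$ changes them by $O(|\xi|^{-3})$. The Laplacian of what remains has two parts. One is a function of total variation $O(\log|\xi|)$. The other is a measure on $\{q=0\}$ whose density is bounded and has bounded variation, uniformly in $\xi$. The transform of the Laplacian at $\xi$ is therefore $O(|\xi|^{-1/3})$. Dividing by $|\xi|^2$ proves (c). $\square$

Let $V_N$ be the span of the functions $\varphi_m$, and define

$$
Q_h(w)=\sup\{|E_w(g\varphi)|:\varphi\in V_N,\ \|\Delta\varphi\|_{L^2(\Omega)}\le1\}.
$$

Since $\sum\lambda_m^{-2}<\infty$, the sine coefficients of these test functions are bounded in $\ell^1$. In particular, $\|\varphi\|_\infty\le C$.

**Lemma 4.2** *If $A_h$ has order $\mu\in[2,7/3]$, then all shares satisfy*

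$$
\operatorname{err}_h(w)\le C(Q_h(w)+h^\mu),\qquad Q_h(w)\le C(\operatorname{err}_h(w)+h^\mu).
$$

**Proof.** Let $S_h=A_h^{-1}$, and let $\Pi$ be the $L^2$ projection onto $V_N$. On $V_N$ the discrete and continuous scalar products agree. The standard trigonometric interpolation estimate and (3) give

$$
|v-\Pi v|_0+\|v-\Pi v\|_{L^2}\le Ch^s\|v\|_{H^s}\quad(s>1), \tag{6}
$$

$$
|(S_h-S)\Pi v|_0\le Ch^\mu\|v\|_{H^{1/3}}. \tag{7}
$$

Put $F=f+v_2+\chi g$ and $F_w=f+v_2+wg$. Since $y\in H^{7/3}$, these estimates show that, in the norm $|\cdot|_0$,

$$
\sigma_j:=S_h(z_j-y)-p_j=O(h^\mu),\qquad
\tau:=S_hF_w-y=S_h(F_w-\Pi F)+O(h^\mu).
$$

Write $P_j(p_j^h/\nu_j)-v_j=a_j(p_j^h-p_j)$ with $0\le a_j\le1/\nu_j$, and put $a=\sum_jw_ja_j$. Then (4) gives

$$
(I+S_haS_h)(y^h-y)=\tau+S_h\sum_jw_ja_j\sigma_j.
$$

The operator on the left is symmetric and lies between $I$ and $CI$. Up to $O(h^\mu)$, the error is thus comparable to $|S_h(F_w-\Pi F)|_0$. By (3), this norm is comparable to the supremum, over the test functions of $Q_h$, of

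$$
(F_w-\Pi F,\varphi)_h=E_w(g\varphi)+(f+v_2,\varphi)_h-\int_\Omega(f+v_2)\varphi.
$$

Finally, let $G$ be continuous with sine coefficients $O(|m|^{-7/3})$. Its discrete and continuous $m$th coefficients differ by a signed sum of the coefficients with indices $m+2k/h$, $k\ne0$. This sum is $O(h^{7/3})$, so

$$
\Big|(G,\varphi)_h-\int_\Omega G\varphi\Big|\le Ch^{7/3}. \tag{8}
$$

Apply this to $G=f+v_2$. $\square$

We next remove $g$ from the test functions. For functions on $\mathbb R^2$, put

$$
[\psi]=\sup_{\lambda\ge0}(1+\lambda)^2\|\hat\psi\|_{L^2(|\eta|\ge\lambda)}.
$$

This is a norm of the Besov space $B^2_{2,\infty}(\mathbb R^2)$. That space contains $H^2$ and is a multiplication algebra [20, Section 2.8.3]. If $\hat\psi$ is supported in $\{|\eta|\le5/h\}$, then Cauchy–Schwarz and a dyadic decomposition give

$$
\|\psi\|_{W^{1,\infty}}\le C\ell^{1/2}\|\psi\|_{H^2},\qquad
\|\psi\|_{H^2}\le C\ell^{1/2}[\psi],\qquad
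\|\hat\psi\|_{L^1}\le C[\psi]. \tag{9}
$$

Let $\mathcal T_h$ be the set of Schwartz functions with this spectral support that satisfy $[\psi]\le1$ and $\|\psi\|_{W^{1,\infty}}\le\ell^{1/2}$.

**Proposition 4.3**

(a) *Let $A_h$ have order $7/3$. Let $U\Subset\Omega$ be open, with $\overline U$ disjoint from $\Sigma_1\cup\Sigma_2$ and from the zeros of $g$. For all shares and all $\psi\in C_c^\infty(U)$,*

$$
|E_w(\psi)|\le C(\operatorname{err}_h(w)+h^{7/3})\|\psi\|_{H^2}+Ch^4\|\psi\|_{H^4}. \tag{10}
$$

(b) *If the shares equal $\chi$ wherever $|d|>h^{7/8}$, then*

$$
Q_h(w)\le C\sup_{\psi\in\mathcal T_h}|E_w(\psi)|+Ch^{7/3}. \tag{11}
$$

**Proof.** (a) Near $\overline U$, the function $1/g$ belongs to $H^4$, so it is a multiplier of $H^2$ and $H^4$. Apply Lemma 4.2 to $\varphi=\Pi(\psi/g)$. Then estimate $E_w(g\varphi-\psi)$ by (6) with $s=4$.

(b) Let $\varphi$ be a test function for $Q_h$. By (8), $E_0(g_b\varphi)=O(h^{7/3})$. At nodes where $(w-\chi)g_b\neq0$, both $\rho$ and $|g_b|$ are $O(h^{7/8})$. These nodes contribute $O(h^{21/8})$. Hence $E_w(g_b\varphi)=O(h^{7/3})$.

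Choose $\zeta\in C_c^\infty(\Omega)$ equal to one near $\overline D$, and put $\tilde g=\zeta g_a$. We claim that $[\tilde g]\le C$. For large $\lambda$ and each $x^*\in X$, subtract the function $\tilde g-\tilde g(x^*)$ cut off at radius $1/\lambda$ about $x^*$. The subtracted terms have $L^2$ norm $O(\lambda^{-2})$, and the remainder has $H^3$ norm $O(\lambda)$. This proves the claim.

Choose a real even Schwartz function $K$ with $\hat K=1$ near zero and $\operatorname{supp}\hat K\subset\{|\xi|\le1/4\}$. With $K_h=h^{-2}K(\cdot/h)$, set

$$
\psi=(K_h*\tilde g)\,(K_h*\zeta)\,\varphi.
$$

Its spectrum lies in $\{|\eta|\le5/h\}$, because $\sqrt2\pi+\frac12<5$. The first factor is bounded in $W^{1,\infty}$ and in $[\cdot]$. The product of the other two is bounded in $H^2(\mathbb R^2)$. Thus $\psi\in C\mathcal T_h$ by (9) and the algebra property.

The second-order Taylor remainder of $\tilde g$ at $x$, with any increment $z$, is at most $C|z|^3\rho(x)^{-2}$. All moments of $K$ of positive order vanish. Using the Lipschitz bound where $\rho\le h$, we obtain

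$$
|K_h*\tilde g-\tilde g|\le Ch^3(\rho+h)^{-2}.
$$

Also $K_h*\zeta-\zeta=O(h^3)$. Consequently $E_w(\psi-g_a\varphi)=O(h^3\ell)$, and (11) follows. $\square$

For the rest of the paper, we fix

$$
L=(h/\ell)^{1/4},\qquad\text{so that}\qquad h^2L\ell^{1/2}=h^{5/2}/L=\varepsilon_h.
$$

## 5 A Lower Bound Result

For any shares, $w-\chi$ is nonnegative outside $D$ and nonpositive inside. We exploit this with a single test function that has the same sign pattern at the nodes and a large positive value of $E_0$.

Suppose that $g\not\equiv0$ on $\Gamma$. Points with rational tangent direction are dense in $\Gamma$, so we can choose one, $x^0\notin X$, with $g(x^0)\ne0$. A fixed unimodular change of variables makes this tangent horizontal. It preserves area and $h\mathbb Z^2$, and changes Sobolev norms only by constant factors.

Near $x^0$ we may therefore assume that

$$
D=\{x_2<\gamma(x_1)\},\qquad\gamma'(x_1^0)=0,\qquad|\gamma''|\ge c.
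$$

We use the area-preserving coordinates $s=x_1-x_1^0$ and $t=x_2-\gamma(x_1)$. Put $R=(s^2+t^2)^{1/2}$, and fix $R_0$ so small that Proposition 4.3(a) applies on a neighborhood of $\{R\le R_0\}$. Write $s_i=ih-x_1^0$, $\gamma_i=\gamma(ih)$, and $e(\tau)=\exp(2\pi\sqrt{-1}\,\tau)$.

Van der Corput's second derivative test [7, Theorem 2.2] states that if $|\Phi''|\asymp\lambda$, then a sum of $e(\Phi(i))$ over $n$ consecutive integers is $O(n\lambda^{1/2}+\lambda^{-1/2})$. With $\lambda=|m|h$ and summation by parts, we obtain

$$
\Big|h\sum_i a(s_i)\,e(m\gamma_i/h)\Big|\le C(|m|h)^{1/2}\|a'\|_{L^1} \tag{12}
$$

for integers $m\ne0$ and $a\in C^1$ supported in $[-R_0,R_0]$.

Let $\Theta$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Let $\alpha\in C_c^\infty(-1,1)$ take values in $[0,1]$ and equal one near zero. Define

$$
\vartheta=\Theta\Big(\frac{\log(R_0/R)}{\log(R_0/(2L))}\Big),\qquad
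\psi_1=t\,\vartheta,\qquad
\psi_2=\alpha\Big(\frac sL\Big)\alpha\Big(\frac{Lt}h\Big)\sin\frac{2\pi\gamma(x_1)}h.
$$

Since $h/L\le L$, we have $\vartheta=1$ on the support of $\psi_2$.

**Lemma 5.1** *We have $\|\psi_1\|_{H^2}\le C\ell^{-1/2}$, $\|\psi_1\|_{H^4}\le CL^{-2}$, and $|E_0(\psi_1)|\le Ch^{5/2}$.*

**Proof.** On $\{R\le R_0\}$ we have $\vartheta\le C\ell^{-1}\log(R_0/R)$. The derivatives of $\vartheta$ of order $n\ge1$ are $O(\ell^{-1}R^{-n})$ and are supported in $\{2L\le R\le R_0\}$. Integration gives the two norm bounds. It also shows that all third derivatives of $\psi_1$ in $(s,t)$ are bounded in $L^1$.

Let $G(s,\xi)$ be the Fourier transform in $t$ of $\psi_1\mathbf 1_{t<0}$. Poisson summation in each column gives

$$
h^2\sum_{x\in D\cap h\mathbb Z^2}\psi_1(x)=\sum_{m\in\mathbb Z}h\sum_iG(s_i,2\pi m/h)\,e(-m\gamma_i/h).
$$

The term $m=0$ is a trapezoidal sum for $\int_D\psi_1$. Its error is at most $Ch^3\|\partial_s^3\psi_1\|_{L^1}\le Ch^3$.

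For $\xi\ne0$, two integrations by parts in $t$ yield

$$
\|\partial_sG(\cdot,\xi)\|_{L^1}\le\xi^{-2}\big(\|\partial_s\partial_t^2\psi_1\|_{L^1}+\|\partial_s\vartheta(\cdot,0)\|_{L^1}\big)\le C\xi^{-2}.
$$

By (12), the terms $m\ne0$ sum to at most $Ch^{5/2}\sum_{m\ne0}|m|^{-3/2}$. $\square$

**Lemma 5.2** *We have $\|\psi_2\|_{H^n}\le C_n(L/h)^nh^{1/2}$ for integers $n\ge0$, and $E_0(\psi_2)\ge chL$.*

**Proof.** The support has area $O(h)$, and $|\gamma'|\le CL$ on it. Since $L^2\ge h$, the derivatives of order $n$ are $O((L/h)^n)$. This proves the norm bound.

Put $a(s)=\alpha(s/L)\sin(2\pi\gamma/h)$ and $J=\int_{-\infty}^0\alpha(Lt/h)\,dt\le h/L$. Columns with $\gamma_i/h\in\mathbb Z$ contribute nothing, since $a(s_i)=0$. For the others, the Euler–Maclaurin formula gives

$$
h\sum_{j:\,jh<\gamma_i}\alpha\big(L(jh-\gamma_i)/h\big)=J+h\big(\tfrac12-\{\gamma_i/h\}\big)+O(hL),
$$

where braces denote the fractional part. Moreover,

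$$
\Big|h\sum_ia(s_i)-\int a\Big|\le Ch^2\|a''\|_{L^1}\le CL^3.
$$

With $q(\tau)=(\frac12-\{\tau\})\sin2\pi\tau$, it follows that

$$
E_0(\psi_2)=h^2\sum_i\alpha(s_i/L)\,q(\gamma_i/h)+O(hL^2).
$$

The periodic function $q$ is continuous and piecewise smooth. Its mean is $1/(2\pi)$, and its other Fourier coefficients are $O(m^{-2})$. Hence (12) gives

$$
E_0(\psi_2)=\frac{hL}{2\pi}\int\alpha+O(h^{3/2}+hL^2).
$$

The remainder is $o(hL)$. $\square$

**Proof of Theorem 3.1(a).** Put $\psi=\psi_2+(2\pi/h)\psi_1$. At a node, $x_2/h$ is an integer, so $\sin(2\pi\gamma/h)=-\sin(2\pi t/h)$. Therefore

$$
|\psi_2|\le(2\pi/h)|\psi_1|\qquad\text{at every node}.
$$

It follows that $(w-\chi)\psi\ge0$ at every node, whatever the shares. By Lemmas 5.1 and 5.2,

$$
E_w(\psi)\ge E_0(\psi)\ge chL-Ch^{3/2}.
$$

The same lemmas give

$$
\|\psi\|_{H^2}\le C\big(L^2h^{-3/2}+h^{-1}\ell^{-1/2}\big)\le Ch^{-1}\ell^{-1/2},\qquad h^4\|\psi\|_{H^4}\le Ch^{3/2}.
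$$

Since $h^{3/2}=o(hL)$, estimate (10) yields

$$
\operatorname{err}_h(w)+h^{7/3}\ge ch^2L\ell^{1/2}=c\,\varepsilon_h.
$$

The assertion follows because $h^{7/3}=o(\varepsilon_h)$. $\square$

Binary shares face a second obstruction, since their sum is an integer. From now on, $t_0>0$ is small, and $\beta\in C_c^\infty(-t_0,t_0)$ takes values in $[0,1]$ and equals one on $[-t_0/2,t_0/2]$.

**Proof of Theorem 3.2(b).** For small $t_0$, estimate (10) applies on $\{|d|<t_0\}$. Put $\psi_3=d\,\beta(d)$ and $\psi_4=\beta(2d)$. Theorem 3.1(a) shows that $h^{7/3}\le\operatorname{err}_h(w)$. Hence both $E_w(\psi_3)$ and $E_w(\psi_4)$ are $O(\operatorname{err}_h(w))$.

The Laplacian of $\chi\psi_3$ is a function of bounded variation plus a multiple of arc length on $\Gamma$. Thus $\widehat{\chi\psi_3}=O(|\xi|^{-5/2})$, and Poisson summation gives $E_0(\psi_3)=O(h^{5/2})$. Therefore

$$
h^2\sum|w-\chi||\psi_3|=E_w(\psi_3)-E_0(\psi_3)\le C\operatorname{err}_h(w).
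$$

Where $0<\psi_4<1$ we have $|\psi_3|\ge t_0/4$. At all other nodes, $(w-\chi)\psi_4$ is an integer. Consequently $E_w(\psi_4)-E_0(\psi_4)$ lies within $C\operatorname{err}_h(w)$ of $h^2\mathbb Z$.

Finally, $\chi(1-\psi_4)$ is smooth and compactly supported, so

$$
E_0(\psi_4)=h^2\#(D\cap h\mathbb Z^2)-|D|+O(h^3).
$$

Hence $h^2\theta_h\le C\operatorname{err}_h(w)$. Combine this with Theorem 3.1(a). $\square$

## 6 Construction of Optimal Shares

The aim of this section is to attain $\varepsilon_h$ with fractional shares. We smooth $\chi$ over a width that is large near lattice directions of small height and small elsewhere. Dividing a curve according to rational directions is a classical device of lattice point theory [9]. In this section and the next, all choices, including $t_0$, depend only on $D$ and $h$. A quantity is *negligible* if it is $O(h^M)$ for every $M$.

Fix a radial Schwartz function $\kappa\ge0$ with $\int\kappa=1$ and $\operatorname{supp}\hat\kappa\subset\{|\xi|\le1\}$. Put

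$$
h_n=2^{-n}h,\qquad \chi_n=\chi*\big(h_n^{-2}\kappa(\cdot/h_n)\big).
$$

Let $n_*$ be the least integer with $4^{-n_*}\le L$.

For $k\in\mathbb Z^2\setminus\{0\}$, let $x_k\in\Gamma$ have outer normal $k/|k|$, and put $L_k=L|k|^{-1/4}$. Let $Z_n$ be the union of the arcs of half-length $3L_k$ centered at $x_k$, over $0<|k|\le2^n$. Then

$$
|Z_n|\le CL\,2^{7n/4},\qquad L_k\ge cL^{9/8}\gg h^{1/2}\quad\text{for }|k|\le2^{n_*}. \tag{13}
$$

Mollify the indicator of $\Gamma\setminus Z_n$ in arc length, using a fixed nonnegative mollifier scaled to radius $h^{1/2}$. Extend the result constantly along normals and multiply it by $(1-L)\beta(d)$. This defines $b_n\in C_c^\infty(\mathbb R^2)$ for $1\le n\le n_*$. With $b_0=1$ and $b_{n_*+1}=0$, we have:

- $b_0\ge b_1\ge\dots\ge b_{n_*+1}$;
- $|\partial^\alpha b_n|\le C_\alpha h^{-|\alpha|/2}$;
- for $n\ge1$ and $0<|k|\le2^n$, the function $b_n$ vanishes within distance $2L_k$ of $x_k$ and of $x_{-k}$.

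Put $a_n=b_n-b_{n+1}$ and

$$
w^*=\sum_{n=0}^{n_*}a_n\chi_n=\chi_0+\sum_{n=1}^{n_*}b_n(\chi_n-\chi_{n-1}). \tag{14}
$$

This is a Schwartz function. The first expression is a convex combination, so $0\le w^*\le1$. Moreover, $|w^*-\chi|\le C_M(1+|d|/h)^{-M}$ for every $M$.

**Lemma 6.1** *For $\psi\in\mathcal T_h$ we have $|\int(w^*-\chi)\psi|\le C\varepsilon_h$. Furthermore, $\min\{w^*,1-w^*\}\ge cL$ wherever $|d|\le h$.*

**Proof.** Consider a point with $d=t$, $|t|\le t_0$. In the convolution defining $\chi_n$, replace $D$ by its tangent half-plane at the nearest point of $\Gamma$. In tangential and normal coordinates $(u,v)$, the two sets differ locally only where $|v|\le Cu^2$. The decay of $\kappa$ therefore gives

$$
\chi_n-\chi=H(t/h_n)+O\big(h_n(1+|t|/h_n)^{-2}\big),\qquad
H(\tau)=\int_{z_2>\tau}\kappa\,dz-\mathbf 1_{\tau<0}. \tag{15}
$$

The profile $H$ decays rapidly and is odd away from zero. On $\{|d|\le t_0/2\}$, the function $a_n$ is constant along normals, and the region outside this strip contributes negligibly. Integrate along normals and subtract the value at $t=0$ of $\psi$ times the Jacobian. Up to a negligible term, we obtain

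$$
\Big|\int(w^*-\chi)\psi\Big|\le C\|\psi\|_{W^{1,\infty}}\,h^2\sum_{n=0}^{n_*}4^{-n}\int_\Gamma a_n.
$$

For $n<n_*$, (13) gives $\int_\Gamma a_n\le L|\Gamma|+|Z_{n+1}|\le CL2^{7n/4}$. The last term of the sum is at most $L|\Gamma|$. The total is $O(h^2L\ell^{1/2})=O(\varepsilon_h)$.

Since $\kappa$ is analytic, it has positive mass on every half-plane. Thus (15) gives $c\le\chi_0\le1-c$ for $|d|\le h$. The second assertion follows from $a_0\ge L$. $\square$

**Proposition 6.2** *For every $\psi\in\mathcal T_h$ we have $|E_{w^*}(\psi)|\le C\varepsilon_h$.*

**Proof.** Put $Y_n=\chi_n-\chi_{n-1}$ and $U_n=b_nY_n$. The spectrum of $\chi_0\psi$ lies in $\{|\xi|\le6/h\}$, and $6<2\pi$. Poisson summation and (14) therefore give

$$
E_{w^*}(\psi)=\int(w^*-\chi)\psi+\sum_{n=1}^{n_*}\sum_{k\ne0}T_{n,k},\qquad
T_{n,k}=\frac1{4\pi^2}\int\hat U_n(2\pi k/h-\eta)\hat\psi(\eta)\,d\eta.
$$

Lemma 6.1 bounds the first term. For the others, we note that the derivative bounds for $b_n$ imply

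$$
\int_{|\xi|\ge\lambda}|\hat b_n|\le C_Mh^{-M/2}\lambda^{2-M}\qquad(M\ge3). \tag{16}
$$

If $|k|>2^n$ and $|\eta|\le5/h$, then $2\pi k/h-\eta$ has distance at least $|k|/(4h)$ from $\operatorname{supp}\hat Y_n$. By (9) and (16), the sum of all these terms is negligible.

Now let $|k|\le2^n$, and put $\Lambda_k=|k|L_k/h\ge L/h$. There are only polynomially many such pairs $(n,k)$ in terms of $1/h$, so uniformly negligible errors may be discarded.

*Low frequencies.* We claim that $\hat U_n(\xi)$ is negligible for $|\xi-2\pi k/h|\le c_0\Lambda_k$, if $c_0$ is small. Writing out the convolutions, $\hat U_n(\xi)$ is the difference, for $j=n$ and $j=n-1$, of

$$
\int\kappa(z)e^{-ih_j\xi\cdot z}\int_Db_n(x+h_jz)e^{-i\xi\cdot x}\,dx\,dz.
$$

The range $|z|>h^{-1/2}$ is negligible. For the other $z$, the shifted amplitude vanishes within distance $L_k$ of $x_{\pm k}$, by (13).

Apply the divergence theorem repeatedly in the direction of $\xi$. Each step gains a factor $Ch^{-1/2}/|\xi|\le Ch^{1/2}$ in the remaining area integral. Up to a negligible term, we are left with finitely many integrals over $\Gamma$. Their phase is $\Phi(s)=\xi\cdot x(s)$, where $s$ is arc length, and their amplitudes have $j$th derivatives $O(h^{-j/2})$.

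On the support of these amplitudes, positive curvature gives $|k\cdot x'(s)|\ge c|k|L_k$. Thus $|\Phi'|\ge c\Lambda_k$ for small $c_0$. For $j\ge2$,

$$
|\Phi^{(j)}|\le C_j\Lambda_k/L_k\le C_j\Lambda_kh^{-(j-1)/2}.
$$

Each integration by parts along $\Gamma$ therefore gains a factor $Ch^{-1/2}/\Lambda_k\le Ch^{1/5}$. This proves the claim.

*Remaining frequencies.* Let $c_0\Lambda_k\le\lambda\le5/h$, so that $\lambda\ge h^{-3/5}$. Let $B$ and $B'$ be the discs about $2\pi k/h$ with radii $\lambda$ and $\lambda+h^{-3/5}$. On $B'$ we have $|\xi|\asymp|k|/h$, and hence

$$
|\hat Y_n(\xi)|=|\hat\chi(\xi)|\,|\hat\kappa(h_n\xi)-\hat\kappa(2h_n\xi)|\le C\,2^{-n}|k|\,(h/|k|)^{3/2}.
$$

By (16), restricting $\hat Y_n$ to $B'$ changes $\hat U_n$ on $B$ negligibly. Plancherel's theorem and $|b_n|\le1$ now give, up to a negligible term,

$$
\|\hat U_n\|_{L^2(B)}\le C\lambda\,2^{-n}|k|\,(h/|k|)^{3/2}.
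$$

On the annulus $|\eta|\asymp\lambda$, the $L^2$ norm of $\hat\psi$ is $O(\lambda^{-2})$. Summing over dyadic $\lambda$, we obtain

$$
|T_{n,k}|\le C\,2^{-n}|k|\,\frac{(h/|k|)^{3/2}}{\Lambda_k}
=C\,2^{-n}|k|\,\frac{h^{5/2}}L\,|k|^{-9/4}.
$$

Finally, $\sum_{n:\,2^n\ge|k|}2^{-n}|k|\le2$, and $|k|^{-9/4}$ is summable over $\mathbb Z^2\setminus\{0\}$. The total is $O(h^{5/2}/L)=O(\varepsilon_h)$. $\square$

## 7 A Rounding Result

It remains to make all shares but one binary. We exchange mass only between nearby nodes. The elementary exchange below is the pivotal step of Deville and Tillé [5].

**Proposition 7.1** *There are shares $w$, equal to $\chi$ for $|d|>h^{7/8}$ and with at most one fractional value, such that $|E_w(\psi)|\le C\varepsilon_h$ for all $\psi\in\mathcal T_h$.*

**Proof.** Replace $w^*$ by $\chi$ at the nodes with $|d|>h^{7/8}$. This changes (5) negligibly. Order the remaining $O(h^{-9/8})$ nodes by the arc length parameter of their projections onto $\Gamma$, and put $\bar w=\min\{w^*,1-w^*\}$.

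By Lemma 6.1, the nodes projecting into an arc of length $\lambda\ge10h$ have total $\bar w$-mass at least $cL\lambda/h$. Since $\bar w\le\frac12$, we can cut the list into consecutive blocks $1,\dots,B$ whose $\bar w$-masses $M_b$ lie in $[2,5]$. The blocks divide $\Gamma$ into arcs of length at most $Ch/L$.

Let $D_b$ be the diameter of the union of blocks $b$ and $b+1$, and let $D_B$ be the diameter of the last block. Then

$$
\sum_bD_b^2\le C\big(h/L+h^{-9/8}h^{7/4}\big)\le Ch^{5/8}. \tag{17}
$$

Let $\mathcal H$ be the Hilbert space dual to the $H^2$ functions with spectrum in $\{|\eta|\le5/h\}$. By (9), point evaluations satisfy

$$
\|\delta_x-\delta_{x'}\|_{\mathcal H}\le C\ell^{1/2}|x-x'|. \tag{18}
$$

*Step 1: integer block sums.* Let $C_b$ be the sum of $w^*$ over the first $b$ blocks. For $1\le b<B$, choose independent random variables $\xi_b$ of mean zero with $|\xi_b|\le1$ and $C_b+\xi_b\in\mathbb Z$. Put $\xi_0=\xi_B=0$. On block $b$, define

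$$
w'=w^*+(\xi_b-\xi_{b-1})\,\bar w/M_b.
$$

Then $|w'-w^*|\le\bar w$, so $0\le w'\le1$. Every block except possibly the last has an integer sum.

Let $\mathsf m_b$ be the probability measure with weights $\bar w/M_b$ on block $b$. Summation by parts gives

$$
\sum_x(w'-w^*)(x)\,\delta_x=\sum_{b<B}\xi_b(\mathsf m_b-\mathsf m_{b+1}).
$$

By independence and (18), its expected squared norm in $\mathcal H$ is at most $C\ell\sum_bD_b^2$.

*Step 2: exchanges within blocks.* While a block contains two fractional values $u,v$, replace them by $u+\xi,v-\xi$. Here $\xi$ takes the two extreme values that keep both numbers in $[0,1]$, with probabilities giving conditional mean zero.

Each exchange makes at least one more value integral and preserves the block sum. The final shares $w$ therefore have at most one fractional value, located in the last block.

Conditionally on Step 1, the exchanges are orthogonal martingale increments. In block $b$,

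$$
2\sum_{\text{exchanges}}\mathbb E\,\xi^2=\sum_x\operatorname{Var}w(x)\le\sum_xw'(1-w')\le2M_b\le10.
$$

By (18), the change in Step 2 also has expected squared norm at most $C\ell\sum_bD_b^2$.

In view of (17), some outcome of the two steps changes the measure by at most $C\ell^{1/2}h^{5/16}$ in $\mathcal H$. For this outcome, (9) gives, simultaneously for all $\psi\in\mathcal T_h$,

$$
|E_w(\psi)-E_{w^*}(\psi)|\le C\ell\,h^{37/16}=o(\varepsilon_h).
$$

Proposition 6.2 completes the proof. $\square$

**Proof of Theorem 3.1(b).** The shares of Proposition 7.1 were chosen using only $D$ and $h$. They satisfy $Q_h(w)\le C\varepsilon_h$ by (11). Apply Lemma 4.2 with $\mu=7/3$. $\square$

**Proof of Theorem 3.2(a).** Start from the same shares. The function $K_h*\zeta$ from Section 4 belongs to $C\mathcal T_h$. It equals $1+O(h^3)$ on $D$ and on the support of $w$. Therefore

$$
\Big|h^2\sum_xw(x)-|D|\Big|\le C\varepsilon_h.
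$$

The fractional share, if there is one, is thus within $\theta_h+C\varepsilon_h/h^2$ of an integer. Round it to the nearest integer. The functions $g\varphi$ in the definition of $Q_h$ are uniformly bounded, so the resulting binary shares satisfy $Q_h\le C(\varepsilon_h+h^2\theta_h)$. Lemma 4.2 with $\mu=2$ and $\mu=7/3$ gives the two assertions. $\square$

## 8 Conclusion

For two players separated by a smooth closed curve of positive curvature, and under Assumption 2.1, a suitable assignment of nodes gives the five-point scheme of [2] second-order accuracy even when the control jumps. In the presence of such a jump, high-order Laplacians allow the error $h^{9/4}|\log h|^{1/4}$, and no shares do better. Splitting one node already achieves the optimal order.

The barrier concerns the schemes (4) with shares in $[0,1]$. It does not apply to fitted meshes, interface corrections of the stencil, or signed weights. The results are asymptotic for fixed $\nu_1,\nu_2$, and we have not tested them numerically. The optimal orders for interfaces with inflection points and for three-dimensional problems remain open.
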